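# Hybrid Bin-Packing with Logistic Utilities: A Sharp Factor-2 Threshold with an NP Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**— The hybrid bin-packing problem asks for the fewest operators among whom $N$ tasks can be divided so that each operator, when maximizing her total utility, spends time on every task she receives. We determine how well it can be approximated for logistic utilities by polynomial-time algorithms with an NP oracle. Factor 2 is attainable, and every smaller constant factor is $\Sigma_2^p$-hard, even asymptotically. Without the oracle, every smaller constant factor is NP-hard even when all parameters are polynomially bounded. If a utility may be a sum of two logistic functions, then the trivial factor $N$ is optimal in polynomial time up to lower-order terms, unless $\mathrm P=\mathrm{NP}$.

## I. Introduction

An operator who inspects a camera feed becomes more accurate the longer she looks, and her accuracy is commonly modeled by a logistic curve [3]. If she receives too many feeds, her best policy is to ignore some of them. A supervisor must therefore find an assignment under which no operator prefers to ignore anything.

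Srivastava and Bullo [1], [2] formulated this as the hybrid bin-packing problem. They analyzed a next-fit algorithm that repeatedly solves an operator's allocation problem, and stated an approximation factor that depends on the utilities. They also proposed extending the approach to general non-convex functions. We ask how much can be gained by giving such an algorithm far more computing power, and whether the extension is possible.

The problem of a single operator has been studied by Ginsberg [4], by Ağralı and Geunes [5], and by Udell and Boyd [6], and it is NP-hard. For hybrid bin-packing, the only published lower bounds we know are those inherited from classical bin-packing. They do not exclude an asymptotic approximation scheme, since the classical problem has one [7].

Our approach treats the problem as a bilevel program. Caprara et al. [8] showed that several bilevel knapsack problems are $\Sigma_2^p$-complete, and Grüne and Wulf [9] gave a general framework for such results. Those works are the closest precedents for our reductions. Mossel and Umans [10] found a comparable drop in complexity at factor 2 for the VC dimension. The contributions of this paper are:

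i) For logistic utilities and every fixed $m\ge2$, it is $\Sigma_2^p$-hard to distinguish instances that need at most $m$ operators from those that need at least $2m$.

ii) For logistic utilities, an NP oracle suffices to find a packing with at most twice the optimal number of operators. Thus the bound in i) is exact.

iii) For logistic utilities, no pseudo-polynomial algorithm has an asymptotic factor below 2, unless $\mathrm P=\mathrm{NP}$.

iv) If sums of two logistic functions are allowed, it is coNP-hard to distinguish instances that need one operator from those that need at least $N-N^\varepsilon$, for every fixed $\varepsilon>0$.

We do not determine the best factor for logistic utilities without an oracle.

Section II fixes the definitions. Section III describes optimal allocations for steep logistic functions, and Section IV establishes the hardness of an auxiliary problem. Section V proves i)–iii), Section VI proves iv), and Section VII concludes.

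## II. Preliminaries

### A. Logistic functions

The logistic function with *height* $w>0$, *steepness* $a>0$ and *threshold* $\tau>0$ is
$$f(t)=\frac{w}{1+e^{-a(t-\tau)}}.$$
It is strictly convex before $\tau$ and strictly concave after it. Its derivative satisfies
$$f'(t)=\frac{wa}{4}\Big(1-\tanh^2\frac{a(t-\tau)}2\Big),\qquad \frac{wa}{4}e^{-a|t-\tau|}\le f'(t)\le wa\,e^{-a|t-\tau|}.\tag{1}$$
Scaling all heights by a common factor does not change any optimal allocation. Our lower bounds therefore also hold when all utilities are at most 1, as in Pew's model [3].

### B. Hybrid bin-packing problem

We are given utilities $f_1,\dots,f_N$ and a resource $T>0$. An operator who receives a set $A$ of tasks solves
$$\text{maximize }\sum_{i\in A}f_i(t_i)\quad\text{subject to }\sum_{i\in A}t_i=T,\quad t\succeq0.\tag{2}$$
The set $A$ is *feasible* if every optimal allocation is positive in all coordinates, and *weakly feasible* if some optimal allocation is. Singletons are feasible. In a positive optimal allocation, all slopes $f_i'(t_i)$ are equal.

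A *packing* is a partition of the tasks into feasible sets, called bins, and $K^*$ is the least number of bins. Our theorems and proofs remain valid if weakly feasible bins are admitted.

All parameters are rationals written in binary. They are *polynomially bounded* if their numerators and denominators are at most a polynomial in $N$.

### C. Hard problems

We use the NP-completeness of Partition and Independent Set [13], and the following result of Berman et al. [11]; see also [12]. Given integer vectors $b,b'$ and an integer $R$, it is $\Sigma_2^p$-complete to decide whether
$$\exists x\in\{0,1\}^n\ \ \forall y\in\{0,1\}^{n'}:\quad b\cdot x+b'\cdot y\ne R.\tag{3}$$
By complementing variables and discarding trivial instances, we may assume $b,b'\succeq0$ and $0\le R\le\|b\|_1+\|b'\|_1$.

## III. Steep Logistic Functions

With steep utilities, an operator first solves a knapsack problem and then spends the leftover time according to the tails of the utilities. We now make this precise.

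A *stepped instance* has $T=T_0+\frac12$ for an integer $T_0$. Each utility is a sum of one or two logistic functions, called *steps*. Each step has an integer threshold in $[1,T_0]$, a height in $\{1,\frac32,2,\dots\}$, and steepness $\Gamma^r$, where the positive integer $r$ is its *rank*. Here
$$\delta=\frac1{8N},\qquad \Gamma=\Big\lceil\frac{80(W+T)}{\delta^2}\Big\rceil,$$
and $W$ is the total height of all steps.

A *selection* for $A$ assigns non-negative integer cut-offs, with sum at most $T_0$, to the tasks of $A$. It consists of the steps whose thresholds are at most the cut-offs of their tasks. Its height is the total height of these steps.

An allocation *reaches* a step of task $i$ with threshold $\tau$ if $t_i\ge\tau-\delta$. In particular, $t_i$ is then positive.

**Lemma 1 (Stepped instances):** The following hold for every set $A$ of tasks in a stepped instance.

i) The steps reached by an optimal allocation form a selection of maximum height.

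ii) If a step $g$ has lower rank than a step $h$ with threshold $\tau_h$, then $h'(u)<\frac12g'(t)$ whenever $t\in[0,T]$ and $|u-\tau_h|\ge\delta$.

iii) Suppose that every task of $A$ has one step, and that $p\in A$ has lower rank than all the others. Then a positive optimal allocation reaches all steps of $A\setminus\{p\}$. Moreover, if the thresholds of $A\setminus\{p\}$ sum to at most $T_0$, then every optimal allocation has $t_p>0$.

*Proof:* Take any allocation, and use the largest reached threshold of each task as its cut-off, or zero if there is none. These integers sum to at most $T+N\delta<T_0+1$, so the reached steps form a selection. The value of the allocation exceeds the height of this selection by at most $We^{-\Gamma\delta}\le\frac18$.

Conversely, given a selection, we can give each task at least its cut-off plus $\delta$. This yields at least the height of the selection minus $\frac18$. Since heights are multiples of $\frac12$, statement i) follows.

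For ii), let $a$ and $a'\ge\Gamma a$ be the steepnesses of $g$ and $h$. Then $aT\le a'\delta/2$. By (1) and $e^{-z}\le2/z^2$,
$$\frac{h'(u)}{g'(t)}\le4Wa'e^{-a'\delta+aT}\le4Wa'e^{-a'\delta/2}\le\frac{32W}{a'\delta^2}<\frac12.$$

In a positive optimal allocation all slopes equal that of $p$. By ii), every other task is then within $\delta$ of its threshold, which proves the first part of iii). For the second part, suppose $t_p=0$. Some other task exceeds its threshold by at least $1/(2N)\ge\delta$. By ii), moving a little of its time to $p$ increases the value. ∎

**Example 2:** Let $T_0=4$, and let tasks $P,H,S$ have (threshold, height, rank) equal to $(4,\frac72,1)$, $(3,3,2)$ and $(1,1,2)$. The best selection for $\{P,H,S\}$ is $\{H,S\}$. By Lemma 1 this set of three tasks is feasible, and $P$ receives a positive time below its threshold. Its subset $\{P,H\}$ is not weakly feasible: the best selection is $\{P\}$, whereas a positive optimal allocation would reach $H$. □

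Thus an optimal allocation may serve a task on its convex branch, contrary to the second-order condition used in [1, eq. (13)]. Our lower bounds for logistic utilities exploit this possibility.

## IV. The Splitting Problem

### A. Problem description

Let $X$ be a non-empty set of items with positive integer sizes $s(i)$, and write $s(S)$ for the total size of $S\subseteq X$. Let $C,D$ be positive integers.

A set $S$ *splits* if it can be partitioned into a $C$-part of size at most $C$ and a $D$-part of size at most $D$. It is an *obstruction* if $s(S)=C+D$ and it does not split. An obstruction has no subset of size exactly $C$. We call $X$ *free* if every $S\subseteq X$ with $s(S)\le C+D$ splits.

A *splitting instance of order $m$* consists of $X$ and pairs $(C_k,D_k)$, $k=1,\dots,m$. It is

- *positive* if $X$ contains disjoint sets $S_1,\dots,S_m$ such that $S_k$ is an obstruction for $(C_k,D_k)$;
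- *exactly positive* if these sets can be chosen to partition $X$;
- *negative* if $X$ is free for every pair.

### B. Hardness

We use the positional encoding familiar from subset-sum reductions [13]. The additional difficulty is that freeness concerns all sufficiently small subsets, including those that encode nothing.

Partition $X$ into classes $X_0,X_1,\dots$, and give each item an integer *offset* $o(i)\ge0$, equal to zero on $X_0$. Put
$$\beta=|X|+2o(X)+1,\qquad s(i)=\beta^{h+1}+o(i)\quad(i\in X_h).$$
Choose non-negative integer *quotas* $c_h,d_h$ with $c_h+d_h\le|X_h|$ and $c_0=d_0=1$. Choose integers $c_*,d_*\in[0,o(X)]$, and define
$$C=c_*+\sum_h c_h\beta^{h+1},\qquad D=d_*+\sum_h d_h\beta^{h+1}.$$
A set is *full* if it has exactly $c_h+d_h$ items of $X_h$ for every $h\ge1$. A *match* is a subset of $X\setminus X_0$ that has offset $d_*$ and exactly $d_h$ items of $X_h$ for every $h\ge1$.

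**Lemma 3 (Positional encoding):** In this construction:

i) A full set with two items of $X_0$, with offset $c_*+d_*$, and containing no match is an obstruction.

ii) If every full set contains a match, then $X$ is free.

*Proof:* The set in i) has size $C+D$, so the $D$-part of a split would have size exactly $D$. All offsets and class counts are below $\beta$. Comparing digits in base $\beta$ shows that this part would consist of a match and one item of $X_0$, a contradiction.

For ii), let $s(S)\le C+D$. Suppose first that $S$ is full, and take a match $E\subseteq S$. Its size is $D-\beta$. If $S$ meets $X_0$, add one such item to $E$; then $E$ has size $D$ and the rest has size at most $C$. Otherwise $s(S\setminus E)\le C-\beta+o(X)<C$. In both cases $S$ splits.

If $S$ is not full, let $h\ge1$ be the largest index with $|S\cap X_h|\ne c_h+d_h$. Since
$$\beta^{h+1}>|X|\beta^h+2o(X),\tag{4}$$
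a surplus in class $h$ would give $s(S)>C+D$. Hence $|S\cap X_h|<c_h+d_h$.

Divide the classes above $h$ between the two parts according to their quotas. Divide class $h$ without exceeding either quota, so that some part falls short of its quota. Give all items of the lower classes to that part. By (4), it respects its size bound. The other part has no item of $X_0$, and its unused allowance $\beta$ covers all its offsets. Thus $S$ splits. ∎

**Lemma 4 (Hardness of splitting):** The following statements hold.

i) For each fixed $m\ge2$, it is $\Sigma_2^p$-hard to distinguish exactly positive from negative instances of order $m$.

ii) For each fixed $m\ge1$, it is NP-hard to distinguish positive from negative instances of order $m$, even when all numbers are bounded by a polynomial in $|X|$.

iii) For order 1, it is coNP-hard to distinguish exactly positive from negative instances.

*Proof:* In i) and ii), the class $X_0$ has $2m$ items. Each pair $(C_k,D_k)$ has its own quotas, and quotas that are not mentioned are zero.

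For i), start from (3). For each $k\in\{1,\dots,m\}$, read cyclically, create the following classes of two items:

- $L_{k,i}$ and $L'_{k,i}$, each with offsets $0$ and $b_i$, for $i\le n$;
- $Y_{k,j}$, with offsets $0$ and $b'_j$, for $j\le n'$.

For pair $k$, the $D$-quota is one on each $L_{k,i}$ and $Y_{k,j}$. The $C$-quota is one on each $L'_{k,i}$, $Y_{k,j}$, $L_{k-1,i}$ and $L'_{k-1,i}$. Set $d_*=R$ and $c_*=2\|b\|_1+\|b'\|_1-R$.

Suppose that $x$ satisfies (3). For each $k$ and $i$, put into $S_k$ an item of $L_{k,i}$ with offset $b_ix_i$ and an item of $L'_{k,i}$ with offset $b_i(1-x_i)$. Put the remaining two items of these classes into $S_{k+1}$. Finally, give $S_k$ both items of each $Y_{k,j}$ and two items of $X_0$.

The sets $S_k$ partition $X$. Each is full for its pair and has offset $2\|b\|_1+\|b'\|_1$. A match in $S_k$ would give a vector $y$ with $b\cdot x+b'\cdot y=R$. By Lemma 3 i), each $S_k$ is therefore an obstruction.

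Suppose instead that (3) is false. A full set for pair $k$ contains one item of each $L_{k,i}$, and these items determine a vector $x$. It also contains both items of each $Y_{k,j}$. A vector $y$ with $b\cdot x+b'\cdot y=R$ exists and gives a match. By Lemma 3 ii), the instance is negative.

For ii), take a graph on $\{1,\dots,n\}$ with $M\ge1$ edges, and ask for an independent set of size $\kappa$, where $2\le\kappa\le n$. Following the idea of the Sidon sets in [14], label vertex $v$ by $\ell_v=v+2nv^2$. For distinct $u,v$, the sum $\ell_u+\ell_v$ determines $u+v$ and $u^2+v^2$, and hence determines $\{u,v\}$. Put $J=\sum_v\ell_v$, and create three classes for each $k$:

| Class | Offsets | $D$-quota for pair $k$ | $C$-quota for pair $k$ |
|---|---|---|---|
| Vertex items | $\ell_v$ for each vertex $v$ | $2$ | $\kappa-2$ |
| Edge items | $J-\ell_u-\ell_v$ for each edge $uv$ | $1$ | $M-1$ |
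| Fillers | $0,1,\dots,J$ | $0$ | $1$ |

Let $d_*=J$, and let $c_*$ be the total offset of this edge class. A match consists precisely of an edge item and the items of its two endpoints.

If $I$ is an independent set of size $\kappa$, let $S_k$ contain its vertex items, all edge items, the filler with offset $J-\sum_{v\in I}\ell_v$, and two items of $X_0$. By Lemma 3 i), these are disjoint obstructions. If there is no such $I$, every full set contains a match, and the instance is negative. There are only $3m+1$ classes, so all numbers are polynomial in $|X|$.

For iii), take a Partition instance $X$ of even total size, and set $C=D=s(X)/2$. If no equal partition exists, then $X$ is an obstruction. If one exists, its restriction splits every subset of $X$. ∎

## V. Hybrid Bin-Packing with Logistic Utilities

### A. Lower bound

The reduction creates $2m$ large tasks, and two of them can share an operator only in the presence of a set that does not split.

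**Theorem 5 (Lower bound):** The following statements hold for hybrid bin-packing with logistic utilities.

i) For each fixed $m\ge2$, it is $\Sigma_2^p$-hard to distinguish $K^*\le m$ from $K^*\ge2m$.

ii) For each fixed $m\ge2$, it is NP-hard to distinguish $K^*\le m+1$ from $K^*\ge2m$, even with polynomially bounded parameters.

iii) Let $\rho<2$ and $\rho_0\ge0$ be constants. An algorithm that always returns a packing with at most $\rho K^*+\rho_0$ bins cannot run in polynomial time with an NP oracle, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. It cannot run in pseudo-polynomial time without an oracle, unless $\mathrm P=\mathrm{NP}$.

*Proof:* Given a splitting instance of order $m$, put
$$Z=s(X)+\sum_k(C_k+D_k),\qquad T_0=3Z,\qquad V_k=2Z(m-k+1).$$
Construct the following stepped instance, with one step per task:

| Task | Threshold | Height | Rank |
|---|---|---|---|
| $P_k$ | $T_0-C_k$ | $V_k+D_k+\frac12$ | $2k-1$ |
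| $H_k$ | $T_0-C_k-D_k$ | $V_k$ | $2k$ |
| $i\in X$ | $s(i)$ | $s(i)$ | $2m+1$ |

The construction takes polynomial time and, for fixed $m$, preserves polynomial bounds on the numbers. Call the tasks $P_k,H_k$ *large*. Their thresholds are at least $2Z$, so a selection contains at most one of them.

Suppose that the splitting instance is positive. We claim that $\{P_k,H_k\}\cup S_k$ is feasible. The selection $\{H_k\}\cup S_k$ has height $V_k+C_k+D_k$. A selection containing $P_k$ has room $C_k$ for items of $S_k$ and cannot fill it exactly. Its height is therefore at most $V_k+C_k+D_k-\frac12$.

It follows that $\{H_k\}\cup S_k$ is the unique best selection. By Lemma 1 i), every optimal allocation serves all its tasks. By Lemma 1 iii), it also serves $P_k$. This proves the claim.

Any remaining items of $X$ fit in a single selection, so by Lemma 1 i) they form one more feasible bin. Hence $K^*\le m+1$, and $K^*\le m$ if the instance is exactly positive.

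Now suppose that the splitting instance is negative, and that a set $A$ with at least two large tasks has a positive optimal allocation. Let $p$ be its large task of least rank. By Lemma 1 iii), all other tasks of $A$ are reached. Consequently $A=\{p,j\}\cup S$, where $j$ is large and $S\subseteq X$, and $\{j\}\cup S$ is a best selection.

If $(p,j)$ is not of the form $(P_k,H_k)$, then the height of $p$ exceeds that of $j$ by more than $Z>s(S)$. The selection $\{p\}$ is then better, a contradiction.

If $(p,j)=(P_k,H_k)$, then $s(S)\le C_k+D_k$, so $S$ splits. Select $P_k$ and the $C_k$-part of $S$. This has height at least
$$V_k+D_k+\tfrac12+s(S)-D_k>V_k+s(S),$$
again a contradiction.

Thus no weakly feasible set contains two large tasks, and $K^*\ge2m$. Statements i) and ii) follow from Lemma 4. For iii), choose $m$ with $\rho(m+1)+\rho_0<2m$. The number of bins returned then distinguishes the two cases in both i) and ii). ∎

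The same argument limits exact solvers. Unless $\mathrm{NP}=\Sigma_2^p$, no integer linear program constructed in polynomial time can always have its optimal value between $K^*$ and $\rho K^*+\rho_0$ with $\rho<2$.

### B. Matching upper bound

We show that deleting one task from a bin makes its feasibility easy to certify. The proof must be quantitative, because a verifier can evaluate logistic functions only approximately.

Let $B$ contain at least two tasks, and let $t$ satisfy
$$t_i\ge\tau_i\quad(i\in B),\qquad\sum_{i\in B}t_i\le T.\tag{5}$$
For $j\in B$, define
$$g_j=f_j(t_j)-f_j(0),\qquad r_j=T-\sum_{i\in B\setminus\{j\}}t_i,$$
$$G_j(r)=\max\Big\{\sum_{i\in B\setminus\{j\}}\big(f_i(t_i+u_i)-f_i(t_i)\big)\ \Big|\ u\succeq0,\ \sum_iu_i=r\Big\}.$$
The function $G_j$ is concave, $G_j(0)=0$, and $r_j\ge t_j$. The *margin* of task $j$ is
$$M_j=g_j-\frac{t_j}{r_j}G_j(r_j).$$

Bounding each $f_i$ by its tangent at $t_i+u_i$ gives, for all $u\succeq0$ and $r\ge0$,
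$$G_j(r)\le\sum_{i\in B\setminus\{j\}}\big(f_i(t_i+u_i)-f_i(t_i)-u_if_i'(t_i+u_i)\big)+r\max_{i\in B\setminus\{j\}}f_i'(t_i+u_i).\tag{6}$$
Equality holds if $u$ attains $G_j(r)$, since every coordinate with $u_i>0$ then has the maximum slope.

**Lemma 6 (Positive margins):** If $t$ satisfies (5) and $M_j>0$ for all $j\in B$, then $B$ is feasible.

*Proof:* Let $t'$ be an allocation for $B$ with $t'_j=0$. For $i\ne j$ put $u_i=\max\{t'_i-t_i,0\}$, and let $\Delta=\sum_iu_i$. Then $\Delta\ge r_j\ge t_j$.

Take $(t_j/\Delta)u_i$ from each task $i\ne j$, and give the resulting time $t_j$ to $j$. Every task that loses time stays on its concave branch. The total loss is therefore at most
$$\frac{t_j}{\Delta}G_j(\Delta)\le\frac{t_j}{r_j}G_j(r_j)<g_j.$$
Hence $t'$ is not optimal. ∎

Let $\theta(z)=\frac12\min\{z,1\}$, so that $\theta(z)\le\tanh z$ for $z\ge0$. With minima and maxima taken over all tasks, define
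$$\sigma=\tfrac12\min_i\tau_i,\qquad\bar a=\max_ia_i,\qquad\gamma=\min_i\theta\Big(\frac{a_i\sigma}{2N}\Big)^2,$$
$$\eta=\min\Big\{\gamma\sigma,\frac{\gamma^2\sigma}{4\bar aT}\Big\},\qquad\mu=\frac{\eta}{T+\eta}\min_i\frac{w_i}2\,\theta\Big(\frac{a_i\tau_i}2\Big).$$
The number $\mu$ is a positive rational computable in polynomial time.

**Lemma 7 (Deleting one task):** Every weakly feasible set $A$ with $|A|\ge3$ contains a task $p$ such that $B=A\setminus\{p\}$ admits a vector satisfying (5) with all margins at least $\mu$.

*Proof:* Let $t$ be a positive optimal allocation for $A$, with common slope $\alpha$. At most one task has $t_i<\tau_i$, since otherwise a small transfer between two such tasks would increase the value. This observation is standard; compare [4], [5]. Let $p$ be that task if it exists, and any task otherwise. Then the restriction of $t$ to $B$ satisfies (5).

Fix $j\in B$ and write $G=G_j$. We first establish two estimates. By (1),
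$$(\log f_i')'(z)=-a_i\tanh\frac{a_i(z-\tau_i)}2,$$
which is decreasing in $z$ and at least $-\bar a$. Thus, for $i\in B$ and $h\ge0$,
$$\alpha(1-\bar ah)\le f_i'(t_i+h)\le\alpha\Big(1-\tanh^2\frac{a_ih}2\Big).$$
Giving all the extra time to one task yields
$$G(h)\ge\alpha h(1-\bar ah).\tag{7}$$
If $x\ge\sigma$, a maximizer for $G(x)$ has a coordinate of size at least $\sigma/N$. Applying (6) at this maximizer gives a number $\lambda(x)\le(1-\gamma)\alpha$ such that
$$G(y)\le G(x)+\lambda(x)(y-x)\qquad\text{for all }y\ge0.\tag{8}$$

Next we show that $M_j\ge\eta\alpha$. Note that $t_j\ge2\sigma$ and $r_j=t_j+t_p\le T$.

*Case 1: $t_p\le\sigma$.* Task $p$ has slope at least $\alpha$ on $[t_p,t_p+\sigma]$. We may drop $j$, give $\sigma$ of its time to $p$, and distribute the rest within $B\setminus\{j\}$. The optimality of $t$ and (8) with $x=t_j-\sigma$ imply
$$g_j\ge\alpha\sigma+G(t_j-\sigma)\ge G(t_j)+\gamma\sigma\alpha.$$
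By concavity, $G(t_j)\ge(t_j/r_j)G(r_j)$. Hence $M_j\ge\gamma\sigma\alpha$.

*Case 2: $t_p>\sigma$.* Put $\lambda=\lambda(t_j)$ and $I=G(t_j)-\lambda t_j$, so that $G(y)\le I+\lambda y$ by (8). Taking $y=\gamma/(2\bar a)$ and using (7) gives $I\ge\alpha\gamma^2/(4\bar a)$. The optimality of $t$ gives $g_j\ge G(t_j)$. Therefore
$$M_j\ge I+\lambda t_j-\frac{t_j}{r_j}(I+\lambda r_j)=\frac{I\,t_p}{r_j}\ge\frac{\gamma^2\sigma}{4\bar aT}\,\alpha.$$

Finally, (6) with $u=0$ gives $G(r)\le\alpha r$, and hence $M_j\ge g_j-\alpha T$. Combining this with $M_j\ge\eta\alpha$ yields $(T+\eta)M_j\ge\eta g_j$. Since
$$g_j\ge f_j(\tau_j)-f_j(0)=\frac{w_j}2\tanh\frac{a_j\tau_j}2,$$
we obtain $M_j\ge\mu$. ∎

A *certificate* for $B$ consists of a rational vector $t$ satisfying (5) and, for each $j\in B$, a rational vector $u^{(j)}\in[0,T]^{B\setminus\{j\}}$. Let $\widehat M_j$ be the margin computed with the right side of (6), at $u=u^{(j)}$, in place of $G_j(r_j)$. The verifier computes every $\widehat M_j$ with error at most $\mu/8$, and accepts if all results are at least $\mu/4$.

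> **Algorithm 1** Certified packing
>
> 1: *Given:* logistic utilities $f_1,\dots,f_N$ and resource $T$
>
> 2: Using the NP oracle, find the least $K$ for which the tasks can be partitioned into $K$ sets, each of which is a singleton or has an accepted certificate of polynomially bounded length
>
> 3: Recover such a partition bit by bit with the oracle, and return it

**Theorem 8 (Upper bound):** For logistic utilities, Algorithm 1 runs in polynomial time with an NP oracle and returns a packing with at most $2K^*$ bins. Moreover, distinguishing $K^*\le m$ from $K^*>2m$ is in NP.

*Proof:* Logistic functions and their derivatives can be evaluated with absolute error $2^{-k}$ in time polynomial in $k$ and the input length. Thus the verifier runs in polynomial time, and the queries of Algorithm 1 are in NP. If a certificate is accepted, then $M_j\ge\widehat M_j>0$ for all $j$. By Lemma 6, every returned bin is feasible.

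Now take an optimal packing. Divide each bin with two tasks into singletons. Divide each larger bin into $\{p\}$ and $B$ as in Lemma 7. This produces at most $2K^*$ sets, and it remains to find a short certificate for each $B$.

Take $t$ from Lemma 7, and let $u^{(j)}$ attain $G_j(r_j)$. Then $\widehat M_j=M_j\ge\mu$. On the domain of certificates we have $r_j\ge\tau_j$, and $f_i,f_i',f_i''$ are bounded in absolute value by $w_i(1+a_i)^2$. Hence $\widehat M_j$ is Lipschitz in $(t,u^{(j)})$, with a constant of polynomial bit length.

Round the numbers $t_i-\tau_i$ and $u_i^{(j)}$ down to polynomially many binary digits. This preserves (5) and leaves every $\widehat M_j\ge\mu/2$, so the verifier accepts. This also fixes the length bound in step 2.

Finally, a certified partition into at most $2m$ sets exists if $K^*\le m$, and does not exist if $K^*>2m$. ∎

Theorems 5 and 8 locate the threshold to within a single operator. Separating $K^*\le m$ from $K^*\ge2m+1$ is in NP, whereas separating it from $K^*\ge2m$ is $\Sigma_2^p$-hard for every $m\ge2$.

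## VI. Sums of Two Logistic Functions

Suppose that a feed has one of two difficulty levels, and that the operator does not know which. Her expected accuracy is then a sum of two logistic functions. This is a modest instance of the non-convex extension proposed in [1], and it already defeats approximation.

**Theorem 9 (Two logistic terms):** Fix $\varepsilon\in(0,1)$, and allow each utility to be a sum of at most two logistic functions.

i) It is coNP-hard to distinguish $K^*=1$ from $K^*\ge N-N^\varepsilon$.

ii) It is $\Sigma_2^p$-hard to distinguish $K^*\le2$ from $K^*\ge N-N^\varepsilon$. This distinction is NP-hard even with polynomially bounded parameters.

*Proof:* Take a splitting instance $(X,C,D)$ of order 1, and put
$$q=\big\lceil(|X|+1)^{1/\varepsilon}\big\rceil,\qquad Z=s(X)+C+D,\qquad T_0=qZ+C+D.$$
Each $i\in X$ becomes a task with one step, of threshold and height $s(i)$ and rank 2. Add $q\ge2$ identical *double tasks*, each with two steps:

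- an *early* step $h$, with threshold $Z$, height $Z$ and rank 2;
- a *late* step $g$, with threshold $qZ+D$, height $(q-1)Z+D+\frac12$ and rank 1.

Selecting a late step also selects the early step of the same task. Together they have height $qZ+D+\frac12$, and they leave room $C<Z$.

Suppose that $S\subseteq X$ is an obstruction, and consider $S$ together with all double tasks. Selecting $S$ and all early steps gives height $T_0$. A selection with a late step has height at most
$$qZ+D+\tfrac12+(C-1)<T_0.$$
So the unique best selection contains a step of every task, and the set is feasible by Lemma 1 i). If $X\setminus S$ is non-empty, it fits in one selection and is feasible too. Thus $K^*\le2$, and $K^*=1$ if $S=X$.

Suppose now that $X$ is free, and that a set with at least two double tasks has a positive optimal allocation $t$.

Assume first that task $i$ reaches its late step, and let $j$ be another double task. Then $t_i$ is within $C+\frac12$ of the late threshold, and $t_j<C+1$. Since $Z\ge C+2$, the time $t_j$ is at least $1$ below the early threshold and at least $C+\frac32$ below the late one. Lemma 1 ii) and (1) give
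$$f_j'(t_j)=h'(t_j)+g'(t_j)<\big(\tfrac12+4e^{-\Gamma}\big)g'(t_i)<f_i'(t_i).$$
This contradicts the equality of slopes.

Hence the reached steps consist of $k\le q$ early steps and a set $S\subseteq X$. If $k<q$, their height is below $qZ$, and selecting one late step is better. If $k=q$, then $s(S)\le C+D$, so $S$ splits. One late step and the $C$-part of $S$ then give height at least $qZ+s(S)+\frac12$, which is again better. Both cases contradict Lemma 1 i).

Every double task therefore needs its own bin, and
$$K^*\ge q=N-|X|\ge N-N^\varepsilon.$$
Statement i) follows from Lemma 4 iii). Statement ii) follows from Lemma 4 i), keeping only the first pair, and from Lemma 4 ii) with $m=1$. ∎

Using one operator per task always gives factor $N$. By Theorem 9, no polynomial-time algorithm achieves factor $\rho N$ on all large instances for a constant $\rho<1$, unless $\mathrm P=\mathrm{NP}$. With an NP oracle, factor $\rho N/2$ is impossible unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

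## VII. Conclusions and Future Directions

For logistic utilities, the best constant factor for hybrid bin-packing in polynomial time with an NP oracle is exactly 2, unless the polynomial hierarchy collapses. Both bounds come from the one task that an operator may serve below its threshold. Deciding whether such tasks can be accommodated is $\Sigma_2^p$-hard, while giving each of them a separate operator at most doubles the cost and makes the packing certifiable. Allowing a second logistic term raises the factor attainable with an oracle from 2 to at least $(1-o(1))N/2$, under the same assumption.

Our results do not determine the best factor for logistic utilities without an oracle. They also do not cover logistic utilities that all have the same height, or the variant in which every task must be served beyond its threshold.
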